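\documentclass[reprint,aps,prl,longbibliography]{revtex4-1}

\usepackage{amsmath,amssymb,amsthm,bm,hyperref}

\theoremstyle{remark}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{rmk}{Remark}
\newtheorem*{problem}{Problem statement}
\newtheorem*{ex}{Example}
\newtheorem*{claim}{Claim}

\newcommand{\Sw}{S_{\epsilon}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\bm{1}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Contraction thresholds and instability of the flow mismatch iteration\\ in lossy oscillator networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The flow mismatch iteration of Delabays, Jafarpour, and Bullo computes the synchronous states of a lossy oscillator network, one winding cell at a time.
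They proved that it is contracting when the dissipation at each node is below the algebraic connectivity, and observed numerically that it could always be made contracting where the couplings are increasing.
Here we weaken their hypothesis and show that their observation fails in general.
For Kuramoto-Sakaguchi networks with uniform phase lag and angle bound, the largest dissipation-to-coupling ratio compatible with Euclidean contraction scales as the square root of a degree-normalized algebraic connectivity.
Our upper and lower bounds differ by a factor less than six on every connected weighted graph with $n\geq3$ nodes.
A second criterion covers arbitrary norms.
For Kuramoto-Sakaguchi couplings on $m$ edges and a Laplacian weighted to match them, it is optimal up to a constant at unit step size, and up to $O(\log^2m)$ at any step size.
Finally, in the uniform model with matched Laplacian, once the ratio exceeds a constant times $\log n/\text{diameter}$, some natural frequencies yield a solution that is unstable under the iteration for every step size.
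\end{abstract}

\maketitle

{\bf Synchrony and winding cells.}
At fixed voltage amplitudes, the operating points of an AC power grid are synchronous states of a network of phase oscillators~\cite{Dor13}.
A meshed grid may have several of them~\cite{Kor72}, which differ in the number of times the phases turn around each cycle.
These integers split the state space into \emph{winding cells}.
It is then natural to look for an algorithm that, given a cell, finds the synchronous state in it or certifies that there is none.

{\bf Lossless networks.}
For lossless couplings, Jafarpour, Huang, Smith, and Bullo~\cite{Jaf22} gave such an algorithm.
If the angular differences are confined to windows where the couplings are increasing, each cell holds at most one solution, and a contracting iteration finds it.
The size of the graph plays no role in this conclusion.

{\bf Known results with dissipation.}
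Losses break the symmetry of the Jacobian and open new routes to multistability~\cite{Bal19}.
Delabays, Jafarpour, and Bullo~\cite{Del22} treated them with the \emph{flow mismatch iteration} $\Sw$, which solves one Laplacian system per step and preserves winding numbers.
Their main result~\cite[Theorem~5]{Del22} states that $\Sw$ is contracting in the Euclidean norm if the total slope of the losses at each node is smaller than the algebraic connectivity $\lambda_2$.
At most uniqueness in each cell follows.
For the Kuramoto-Sakaguchi model~\cite{Sak86} with phase lag $\phi$, angle bound $\gamma$, and maximal weighted degree $d_{\max}$, their hypothesis is
\begin{align}\label{eq:old}
 t:=\tan\phi\,\tan\gamma<\lambda_2/d_{\max}\,.
\end{align}
Delabays and Bullo~\cite{Del23} later derived condition~\eqref{eq:old} from semicontraction of the dynamics.
We know of no weaker published hypothesis for contraction of $\Sw$.
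A related iteration, the lossy DC power flow of Simpson-Porco~\cite{Sim18}, has a convergence proof for radial networks with a slack bus.

Condition~\eqref{eq:old} is severe on large graphs.
On a path it requires $t=O(n^{-2})$, although the couplings are increasing for all $t<1$.
The simulations reported in Ref.~\cite{Del22} suggested that a small step size makes $\Sw$ contracting in the whole range $t<1$.

{\bf Objectives and contributions.}
We ask how much dissipation the iteration really tolerates, and give three answers.

First, we prove a criterion for Euclidean contraction that contains the theorem of Ref.~\cite{Del22} and only needs the lossless part of each coupling to have positive slope.
For Kuramoto-Sakaguchi couplings it is necessary up to a factor $\pi/2$.
With uniform $\phi$ and $\gamma$, it replaces the right-hand side of~\eqref{eq:old} by a constant times its square root, and we determine the order of the Euclidean threshold on every graph.

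Second, we give a criterion that allows other norms.
For Kuramoto-Sakaguchi couplings and a matched Laplacian, no choice of norm improves on it by more than a factor $O(\log^2m)$, or by more than a constant at unit step size.

Third, we show that the iteration can fail well inside the range $t<1$.
In the uniform model with matched Laplacian, this happens on every graph whose diameter exceeds a constant times $t^{-1}\log n$.

\begin{rmk}
Our negative results concern the iteration and not the number of solutions.
They do not contradict the conjecture of Ref.~\cite{Del22} that at most uniqueness persists at larger dissipation.
For increasing couplings, uniqueness can be studied by monotonicity arguments that involve no iteration, as in Ref.~\cite{Par21}.
\end{rmk}

\section{RESULTS}
We set up the problem and then describe the three results.
Formal statements are in the Methods Section, and proofs are in the Supplementary Information.

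{\bf Problem setup.}
Let $G$ be a connected graph with $n\geq3$ nodes and $m$ arbitrarily oriented edges.
Its incidence matrix is $B$, its unsigned incidence matrix is $|B|$, and the rows of $C$ are the signed vectors of a cycle basis.
An edge $e=(i,j)$ with angular difference $\Delta_e$ draws the flow $f_e(\Delta_e)+g_e(\Delta_e)$ from $i$ and the flow $-f_e(\Delta_e)+g_e(\Delta_e)$ from $j$.
Thus $f_e$ is the lossless part of the coupling and $g_e$ is the dissipative part.
The vector of nodal outflows is
\begin{align}
 F(\Delta)=Bf(\Delta)+|B|g(\Delta)\,.
\end{align}
We assume throughout that $f_e$ and $g_e$ are $C^1$ on a window $[-\gamma_e,\gamma_e]$ with $0<\gamma_e<\pi$, and that $f_e'>0$ there.
The product of the windows is denoted $R$.

\begin{problem}[Dissipative Flow Network~\cite{Del22}]
Given natural frequencies $\omega\in\R^n$ and an integer winding vector $u$, find $\Delta\in R$ such that
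\begin{align}\label{eq:dfn}
 F(\Delta)-\omega\in{\rm span}(\one)\,,\qquad C\Delta=2\pi u\,.
\end{align}
\end{problem}

Let $W=\diag(w_e)$ be positive and let $L=BWB^\top$.
The flow mismatch iteration with step size $\epsilon>0$ is
\begin{align}\label{eq:S}
 \Sw(\Delta)=\Delta-\epsilon B^\top L^\dagger\left[F(\Delta)-\omega\right].
\end{align}
Ref.~\cite{Del22} takes $W=I$.
Multiplying $W$ by a scalar only rescales $\epsilon$.

The \emph{Kuramoto-Sakaguchi model} is the case
\begin{align}
 f_e(x)&=a_e\cos\phi_e\sin x\,,\notag\\
 g_e(x)&=a_e\sin\phi_e(1-\cos x)\,,
\end{align}
with $a_e>0$, $0\leq\phi_e<\pi/2$, and $\gamma_e<\pi/2$.
We call it \emph{uniform} if $\phi_e\equiv\phi>0$ and $\gamma_e\equiv\gamma$, the weights $a_e$ remaining arbitrary.
The ratio $t$ of equation~\eqref{eq:old} is then the maximum of $|g_e'|/f_e'$.

{\bf A square-root law.}
Let $L_a$ and $d_i$ be the Laplacian and the degrees for the weights $a_e$, and put
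\begin{align}\label{eq:Lambda}
 \Lambda=\min_{0\neq z\perp\one}\frac{z^\top L_az}{\sum_id_iz_i^2}\,.
\end{align}
This number lies between $\lambda_2(L_a)/d_{\max}$ and $\lambda_2(L_a)/d_{\min}$.

\begin{claim}
In the uniform model, $\Sw$ is a Euclidean contraction for small $\epsilon$ if $t<\sqrt{\Lambda/(2-\Lambda)}$.
It is a Euclidean contraction for no $\epsilon$ if $t>4\sqrt\Lambda$.
\end{claim}

This is Theorem~\ref{thm:sqrt}.
Since $\sqrt{\Lambda/(2-\Lambda)}\geq\Lambda$, the new condition holds whenever~\eqref{eq:old} does.
The gain has a simple origin.
A perturbation $z$ of the phases meets the losses through the products $(z_i-z_j)(z_i+z_j)$, whose first factor is small for the slowly varying modes that determine $\lambda_2$.
Theorem~\ref{thm:euclid} exploits this for general couplings.

{\bf Beyond the Euclidean norm.}
Other norms can do much better.
On a tree, the uniform model with $W$ proportional to $\diag(a_e)$ gives a contraction in a weighted $\ell_1$ norm as soon as $t<1/(2\diam G)$.
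On a complete binary tree, this raises the admissible ratio from order $n^{-1/2}$ to order $1/\log n$.

For a general graph, Theorem~\ref{thm:any} introduces a number $\nu$, computable by semidefinite programming and bisection, such that $\nu<1$ implies contraction when $W$ matches the couplings.
Conversely, for Kuramoto-Sakaguchi couplings, contraction in any norm forces $\nu=O(\log^2m)$.

{\bf Instability on long networks.}
Large distances in the graph are an obstruction that neither the norm nor the step size can remove.

\begin{claim}
Consider the uniform model with $t<1$ and $W$ proportional to $\diag(a_e)$.
If $t(\diam G-1)\geq1000\ln n$, then for some $\omega$ the cell $u=0$ contains a solution that is a linearly unstable fixed point of $\Sw$ for every $\epsilon>0$.
\end{claim}

Theorem~\ref{thm:unstable} is more precise, and gives a much smaller constant on paths.
Take the path with $64$ nodes, unit weights, and $W=I$.
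Condition~\eqref{eq:old} covers $t$ up to about $0.0012$, and the square-root law covers $t\leq0.024$.
At $\phi=\gamma=\pi/6$, where $t=1/3$, there is an unstable solution.
It is the only solution in $R$~\cite[Theorem~3]{Del22}, and all couplings have positive slope on their windows.
The numerical observation of Ref.~\cite{Del22} is therefore not valid in general.

Table~\ref{tab} lists families of graphs on which our bounds match up to constants.

\begin{table}
 \centering
 \begin{tabular}{l|c|c|c}
  Graph & Eq.~\eqref{eq:old} & Euclidean & Any norm\\
  \hline
  Path or cycle & $n^{-2}$ & $n^{-1}$ & $n^{-1}$\\
  Grid of dimension $k$ & $n^{-2/k}$ & $n^{-1/k}$ & $n^{-1/k}$\\
  Complete binary tree & $n^{-1}$ & $n^{-1/2}$ & $1/\log n$
 \end{tabular}
 \caption{{\bf Order of the largest admissible ratio $t$.}
 The model is uniform, with unit weights, $W=I$, and fixed $\phi$ and $k$. Grids have equal sides.
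 The last two columns are both upper and lower bounds on the contraction threshold.}
 \label{tab}
\end{table}

\section{DISCUSSION}
The hypothesis of Ref.~\cite{Del22} is conservative, as its authors expected, but a restriction of this type is unavoidable.
The mechanism behind Theorem~\ref{thm:unstable} explains why.
The matrix $L^\dagger$ treats all nodes alike when it removes the mean of a mismatch.
The lossy Jacobian weights them by its left null vector, whose entries can change by a factor $(1+t)/(1-t)$ across each edge.
Over distances much larger than $1/t$, the two weightings can be very different.

Three limitations should be kept in mind.
We do not know whether the factor $\log^2m$ in Theorem~\ref{thm:any} is needed.
The constant in Theorem~\ref{thm:unstable} is not optimized.
Finally, our negative results are worst-case statements over the window $R$, and the iteration may well converge for the particular injections of a given grid.

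\section{METHODS}
We fix the notation and the notion of contraction, and then state the theorems.

{\bf Graphs and slopes.}
For $e=(i,j)$, let $b_e$ and $c_e$ be the columns of $B$ and $|B|$, so that $b_e^\top z=z_i-z_j$ and $c_e^\top z=z_i+z_j$.
The set of edges at node $i$ is $E_i$, and $\Pi$ is the orthogonal projection onto $\one^\perp$.
With extrema taken over the window of $e$, set
\begin{align}
 \sigma_e=\min f_e'\,,\quad \alpha_e=\max|g_e'|\,,\quad \delta_i=\sum_{e\in E_i}\alpha_e\,,
\end{align}
and let $L_\sigma=B\diag(\sigma_e)B^\top$.
Because $R$ is a product and $\lambda_2$ is nondecreasing in the weights, the inequality assumed in Ref.~\cite[Theorem~5]{Del22} is exactly
\begin{align}\label{eq:oldgen}
 \max_i\delta_i<\lambda_2(L_\sigma)\,.
\end{align}

{\bf Contraction.}
As in Ref.~\cite{Del22}, we continue $f_e$ and $g_e$ beyond their window by tangent lines, so that $\Sw$ is $C^1$ on $\R^m$.
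It preserves each translate of
\begin{align}
 Y={\rm Im}\,B^\top=\ker C\,.
\end{align}
We call $\Sw$ \emph{contracting} in a norm on $Y$ if there is $c<1$ such that $\|\Sw(\xi)-\Sw(\eta)\|\leq c\|\xi-\eta\|$ whenever $\xi-\eta\in Y$.
This is the property that the proof in Ref.~\cite{Del22} establishes.
It involves all translates of $Y$, and our converse statements refer to it unless a particular cell is named.

Differentiating, or integrating along segments, shows that $\Sw$ is contracting if and only if $D\Sw(x)$, restricted to $Y$, has operator norm less than one at every $x$ in the compact set $R$.
The \emph{Euclidean norm} is $\|y\|_W=(y^\top Wy)^{1/2}$.

{\bf The Euclidean criterion.}
Define
\begin{align}\label{eq:kappa}
 \kappa=\inf_{\rho>0}\max_{0\neq z\perp\one}\frac{\sum_e\alpha_e\left[\rho_e(b_e^\top z)^2+\rho_e^{-1}(c_e^\top z)^2\right]}{2\,z^\top L_\sigma z}\,,
\end{align}
where $\rho$ has one positive entry per edge.
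Multiplying all losses by a constant multiplies $\kappa$ by the same constant.

\begin{thm}\label{thm:euclid}
The following holds for every $W$.

(a) If $\kappa<1$, then $\Sw$ is contracting in the Euclidean norm for all sufficiently small $\epsilon$.

(b) The number $\kappa$ is at most each of
\begin{gather}
 \frac{\max_i\delta_i}{\lambda_2(L_\sigma)}\,,\qquad \sum_i\delta_i(L_\sigma^\dagger)_{ii}\,,\notag\\
 \Bigg[\frac{2}{\lambda_2(L_\sigma)}\max_i\sum_{e\in E_i}\frac{\alpha_e^2}{\sigma_e}\Bigg]^{1/2}.\label{eq:bounds}
\end{gather}

(c) In the Kuramoto-Sakaguchi model, if $\Sw$ is contracting in the Euclidean norm for some $\epsilon$, then $\kappa<\pi/2$.
\end{thm}

The first bound in (b) recovers condition~\eqref{eq:oldgen}.
Part (c) adapts the matrix cube argument of Ben-Tal and Nemirovski~\cite{Ben02}.

\begin{ex}[one very lossy line]
Take the hypercube of dimension $d$ with $\sigma_e\equiv1$, and let a single edge have $\alpha_e=\alpha>0$.
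Condition~\eqref{eq:oldgen} reads $\alpha<2$.
Here $(L_\sigma^\dagger)_{ii}=2^{-d}\sum_{k\geq1}\binom dk/(2k)\leq2/(d+1)$, so Theorem~\ref{thm:euclid} applies for $\alpha<(d+1)/4$.
For large $d$, this includes lines whose flows are not monotone in the angular difference.
\end{ex}

\begin{thm}\label{thm:sqrt}
Consider the uniform model and any $W$.

(a) If $t<\sqrt{\Lambda/(2-\Lambda)}$, then $\kappa<1$.

(b) If $t>4\sqrt\Lambda$, then there is no $\epsilon$ for which $\Sw$ is contracting in the Euclidean norm.

(c) If $t\cos\gamma>4\sqrt\Lambda$, then for every $\epsilon$ the map $\Sw$ increases the Euclidean distance between some pair of points of $R$ with winding vector zero.
\end{thm}

{\bf Arbitrary norms.}
We call $W$ \emph{matched} if $w_e$ is the midpoint of the range of $f_e'$, and we then write this range as $[w_e-\beta_e,w_e+\beta_e]$.
In the uniform model, the matched $W$ is proportional to $\diag(a_e)$.
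With unit weights, it therefore gives the original iteration up to a rescaling of $\epsilon$.
Define
\begin{align}\label{eq:T}
 T&=B^\top L^\dagger\big(B\diag(\beta_e),\ |B|\diag(\alpha_e)\big)\in\R^{m\times2m},\notag\\
 \K&=\begin{pmatrix}T\\T\end{pmatrix},\qquad \nu=\inf_D\|D\K D^{-1}\|_2\,,
\end{align}
where $D$ runs over positive diagonal matrices.
Diagonal scaling of this kind is standard in robust control~\cite{Doy82}.
We also use the total flows
\begin{align}
 \ell_e^-=\|WB^\top L^\dagger b_e\|_1\,,\quad \ell_e^+=\|WB^\top L^\dagger c_e\|_1\,.
\end{align}

\begin{thm}\label{thm:any}
Let $W$ be matched.

(a) If $\nu<1$, then there is a norm in which $\Sw$ is contracting for all $\epsilon\in(0,1]$.

(b) The same holds, in the norm $\|Wy\|_1$, if $\beta_e\ell_e^-+\alpha_e\ell_e^+<w_e$ for all $e$.
On a tree, it suffices that $2\alpha_e\diam G<\sigma_e$ for all $e$.

(c) In the Kuramoto-Sakaguchi model, if $\Sw$ is contracting in some norm for some $\epsilon>0$, then
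\begin{align}\label{eq:nubound}
 \nu\leq6\min\left\{\epsilon^{-1},\ 36\log_2^2(4m)\right\}.
\end{align}
\end{thm}

Part (b) is close in spirit to the $\ell_\infty$ estimate for radial networks in Ref.~\cite{Sim18}.
To read (c) as a bound on angles, note that the uniform model has $\beta_e/w_e=\tan^2(\gamma/2)$ and $\alpha_e/w_e=2\tan\phi\tan(\gamma/2)$.
Dividing $\tan(\gamma/2)$ by $c\geq1$ thus divides $\nu$ by at least $c$.
The test $\nu<1$ therefore locates the largest admissible $\tan(\gamma/2)$, over all norms and step sizes, up to a factor $216\log_2^2(4m)$.

The fixed points of $\Sw$ are the points where $F(\Delta)-\omega\in{\rm span}(\one)$.
Banach's theorem on the affine space $\{C\Delta=2\pi u\}$ then gives the following extension of Ref.~\cite[Corollary~6]{Del22}.

\begin{cor}\label{cor:unique}
Assume the hypothesis of Theorem~\ref{thm:euclid}(a), \ref{thm:any}(a), or \ref{thm:any}(b), and choose $\epsilon$ accordingly.
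For every $\omega$ and $u$, all orbits starting in $\{C\Delta=2\pi u\}$ converge geometrically to the same point.
If this point is in $R$, it is the only solution of problem~\eqref{eq:dfn}.
Otherwise there is no solution.
\end{cor}

{\bf Unstable solutions.}
The length scale relevant to instability is
\begin{align}\label{eq:Psi}
 \Psi=\max_{A,A'}\frac{\dist(A,A')}{\ln(n/|A'|)}\,.
\end{align}
Here $A$ and $A'$ are disjoint nonempty sets of nodes with $|A|\geq2n/3$, and distances count edges.
The number $1/\Psi$ is a rate of concentration of measure, as studied for graphs by Alon and Milman~\cite{Alo85}.

\begin{thm}\label{thm:unstable}
Consider the uniform model with $t<1$ and $W$ proportional to $\diag(a_e)$.
Assume one of the following:

(a) $t\Psi\geq250$;

(b) $t(\diam G-1)\geq1000\ln n$;

(c) $G$ is a path, $n$ is a multiple of $4$, and $tn\geq21$.

\noindent Then, for some $\omega$, problem~\eqref{eq:dfn} with $u=0$ has a solution $\Delta^*$ such that, for every $\epsilon>0$, the restriction of $D\Sw(\Delta^*)$ to $Y$ has an eigenvalue of modulus greater than one.
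In particular, $\Sw$ is not a contraction on $R\cap Y$ in any norm.
\end{thm}

\begin{ex}[Table~\ref{tab}]
For bounded degrees, $\Lambda$ is of order $\lambda_2$.
This is of order $n^{-2}$ on paths and cycles, $n^{-2/k}$ on grids, and $n^{-1}$ on complete binary trees~\cite{Mol00}.
Theorem~\ref{thm:sqrt} gives the Euclidean column.
The lower bounds in the last column come from Theorems~\ref{thm:sqrt}(a) and \ref{thm:any}(b).

The upper bounds come from Theorem~\ref{thm:unstable}(a).
On paths, cycles, and grids, two well separated slabs with about $2n/3$ and $n/6$ nodes show that $\Psi$ is at least a constant times the side length.
On the binary tree, let $A$ be the complement of the subtree rooted at a grandchild of the root, and let $A'$ be the set of leaves of this subtree.
Then $|A'|>n/8$, so $\Psi$ is at least a constant times $\log n$.
\end{ex}

\clearpage
\onecolumngrid
\setcounter{equation}{0}
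\setcounter{thm}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thethm}{S\arabic{thm}}

\begin{center}
{\Large Supplementary Information}
\end{center}

\subsection*{Content}
\begin{description}
 \item[Section S1] The Euclidean criterion (Theorem~\ref{thm:euclid});
 \item[Section S2] The square-root law (Theorem~\ref{thm:sqrt});
 \item[Section S3] Arbitrary norms (Theorem~\ref{thm:any});
 \item[Section S4] Unstable solutions (Theorem~\ref{thm:unstable}).
\end{description}

\subsection*{Section S1. Proof of Theorem~\ref{thm:euclid}}
For $x\in R$, define the $n\times n$ Jacobian
\begin{align}
 J(x)=\big[B\diag(f_e'(x_e))+|B|\diag(g_e'(x_e))\big]B^\top.
\end{align}
Every $y\in Y$ is $B^\top z$ for a unique $z\perp\one$, and $D\Sw(x)y=y-\epsilon B^\top L^\dagger J(x)z$.
Since $y^\top WB^\top L^\dagger=z^\top LL^\dagger=z^\top$, we have
\begin{align}
 \|D\Sw(x)y\|_W^2&=\|y\|_W^2-2\epsilon\,z^\top J(x)z+\epsilon^2\|B^\top L^\dagger J(x)z\|_W^2\,,\label{s:expand}\\
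 z^\top J(x)z&=\sum_ef_e'(x_e)(b_e^\top z)^2+\sum_eg_e'(x_e)(b_e^\top z)(c_e^\top z)\,.\label{s:form}
\end{align}

\emph{Part (a).}
For every $\rho_e>0$ we have $2|b_e^\top z||c_e^\top z|\leq\rho_e(b_e^\top z)^2+\rho_e^{-1}(c_e^\top z)^2$.
By equations~\eqref{eq:kappa} and \eqref{s:form}, it follows that
\begin{align}
 z^\top J(x)z\geq(1-\kappa)z^\top L_\sigma z\geq c_1\|y\|_W^2\,,\qquad c_1=(1-\kappa)\min_e\sigma_e/w_e>0\,.
\end{align}
Since $R$ is compact, the last term of equation~\eqref{s:expand} is at most $\epsilon^2c_2\|y\|_W^2$ for some $c_2>0$ independent of $x$ and $y$.
Thus $\Sw$ is contracting for $0<\epsilon<2c_1/c_2$.

\emph{Part (b).}
For $\rho_e\equiv1$, the quotient in equation~\eqref{eq:kappa} is $\sum_i\delta_iz_i^2/z^\top L_\sigma z$.
The first two bounds follow from $\lambda_2(L_\sigma)\|z\|_2^2\leq z^\top L_\sigma z$ and $z_i^2\leq(L_\sigma^\dagger)_{ii}\,z^\top L_\sigma z$, both valid on $\one^\perp$.
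For the third, let
\begin{align}\label{s:kappa0}
 \kappa_0^2=\max_{0\neq z\perp\one}\frac{\sum_e(\alpha_e^2/\sigma_e)(c_e^\top z)^2}{z^\top L_\sigma z}\,.
\end{align}
Take $c>0$ and $\rho_e=c\,\sigma_e/\alpha_e$ on the edges where $\alpha_e>0$.
This gives $\kappa\leq c/2+\kappa_0^2/(2c)$, and hence $\kappa\leq\kappa_0$.
Finally, $(z_i+z_j)^2\leq2z_i^2+2z_j^2$ bounds $\kappa_0$ by the third quantity in~\eqref{eq:bounds}.

\emph{Part (c).}
In the Kuramoto-Sakaguchi model, $(f_e',g_e')=(\sigma_e,\pm\alpha_e)$ at $x_e=\pm\gamma_e$.
By equation~\eqref{s:expand}, contraction implies $z^\top J(x)z>0$ for all $x\in R$ and all nonzero $z\perp\one$.
Choosing the least favorable sign on each edge gives
\begin{align}\label{s:abs}
 \sum_e\alpha_e|b_e^\top z||c_e^\top z|<z^\top L_\sigma z\qquad(0\neq z\perp\one)\,.
\end{align}
Let $\mathcal S$ be the compact convex set of matrices $\Sigma\succeq0$ with $\Sigma\one=0$ and $\tr(L_\sigma\Sigma)=1$.
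The maximum in equation~\eqref{eq:kappa} equals the maximum over $\mathcal S$ of
$\frac12\sum_e\alpha_e(\rho_e\,b_e^\top\Sigma b_e+\rho_e^{-1}c_e^\top\Sigma c_e)$.
This expression is convex in $\rho$ and linear in $\Sigma$, so the minimax theorem yields
\begin{align}
 \kappa=\max_{\Sigma\in\mathcal S}\sum_e\alpha_e\,(b_e^\top\Sigma b_e)^{1/2}(c_e^\top\Sigma c_e)^{1/2}\,.
\end{align}
Let $z$ be a centered Gaussian vector whose covariance is a maximizer.
Almost surely, $z$ is nonzero and orthogonal to $\one$.
Two jointly Gaussian standard variables with correlation $r$ satisfy
$\Ex|X_1X_2|=\frac2\pi(\sqrt{1-r^2}+r\arcsin r)\geq\frac2\pi$.
Taking expectations in~\eqref{s:abs} therefore gives $2\kappa/\pi<1$.
\qed

\subsection*{Section S2. Proof of Theorem~\ref{thm:sqrt}}
In the uniform model, $\sigma_e=a_e\cos\phi\cos\gamma$ and $\alpha_e=t\sigma_e$.
A common rescaling of the weights does not change $\Lambda$, so in this section we let $d_i$ be the degrees for the weights $\sigma_e$.
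Testing equation~\eqref{eq:Lambda} on the columns of $\Pi$ and summing gives $\Lambda(1-1/n)\sum_id_i\leq\tr L_\sigma=\sum_id_i$.
Hence
\begin{align}\label{s:Lbound}
 \Lambda\leq\frac n{n-1}\leq\frac32\,,\qquad\frac\Lambda n\leq\frac12\,.
\end{align}

\emph{Part (a).}
The identity $\sum_e\sigma_e(c_e^\top z)^2=2\sum_id_iz_i^2-z^\top L_\sigma z$ shows that equation~\eqref{s:kappa0} reads $\kappa_0^2=t^2(2-\Lambda)/\Lambda$.
The claim follows from $\kappa\leq\kappa_0$.

\emph{Part (c).}
Let $v$ be a minimizer in equation~\eqref{eq:Lambda}, normalized by $\sum_id_iv_i^2=1$.
Then
\begin{align}
 \sum_e\sigma_e(b_e^\top v)^2=\Lambda\,,\qquad\sum_e\sigma_e(c_e^\top v)^2=2-\Lambda\,.
\end{align}
Let $\chi_1,\dots,\chi_n$ be independent uniform signs, and set
\begin{align}
 z=v+\sqrt\Lambda\,\Pi\diag(v)\chi\,,\qquad x=-\frac\gamma2B^\top\chi\,.
\end{align}
Then $z\perp\one$, and $x\in R\cap Y$ has entries in $\{0,\pm\gamma\}$.
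On $e=(i,j)$ we have $g_e'(x_e)=-t\sigma_e(\chi_i-\chi_j)/2$.
Moreover,
\begin{align}\label{s:energy}
 \Ex\,z^\top L_\sigma z=\Lambda+\Lambda\sum_id_iv_i^2=2\Lambda\,.
\end{align}
Terms of odd degree in $\chi$ have mean zero, so
\begin{align}
 \Ex\big[(\chi_i-\chi_j)(z_i-z_j)(z_i+z_j)\big]=\sqrt\Lambda\Big[(v_i+v_j)^2+\Big(1-\frac2n\Big)(v_i-v_j)^2\Big].
\end{align}
Summing over the edges and using~\eqref{s:Lbound}, we get
\begin{align}\label{s:drift}
 \Ex\sum_eg_e'(x_e)(b_e^\top z)(c_e^\top z)=-t\sqrt\Lambda\Big(1-\frac\Lambda n\Big)\leq-\frac{t\sqrt\Lambda}2\,.
\end{align}
Since $f_e'\leq\sigma_e/\cos\gamma$, equations~\eqref{s:form}, \eqref{s:energy}, and \eqref{s:drift} give
$\Ex\,z^\top J(x)z\leq2\Lambda/\cos\gamma-t\sqrt\Lambda/2$.
This is negative when $t\cos\gamma>4\sqrt\Lambda$, so some realization has $z^\top J(x)z<0$.

By continuity, the inequality persists if $x$ is multiplied by a number slightly below one.
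The new point is in $Y$ and in the interior of $R$.
By equation~\eqref{s:expand}, $D\Sw$ strictly expands $B^\top z$ there, for every $\epsilon>0$.
A small displacement in this direction gives the required pair of points.

\emph{Part (b).}
Replace each zero entry of $x$ by $\pm\gamma$, using new independent uniform signs.
The new terms in equation~\eqref{s:drift} have mean zero, and now $f_e'(x_e)=\sigma_e$ on every edge.
Therefore $\Ex\,z^\top J(x)z\leq2\Lambda-t\sqrt\Lambda/2<0$, and equation~\eqref{s:expand} excludes contraction.
\qed

\subsection*{Section S3. Proof of Theorem~\ref{thm:any}}
Let $Uy=(y,y)\in\R^{2m}$, so that $\K=UT$.
The columns of $T$ are in $Y$.
Throughout this section, $\Gamma$ denotes a diagonal $2m\times2m$ matrix with entries in $[-1,1]$.
Since $B^\top L^\dagger BWy=y$ on $Y$,
\begin{align}\label{s:lft}
 D\Sw(x)y=(1-\epsilon)y-\epsilon\,T\Gamma(x)Uy\qquad(y\in Y)\,.
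\end{align}
The entries of $\Gamma(x)$ are $[f_e'(x_e)-w_e]/\beta_e$ and $g_e'(x_e)/\alpha_e$, with the convention $0/0=0$.
For parts (a) and (b), it thus suffices to find a norm on $Y$ in which all maps $T\Gamma U$ have norm at most some $c<1$.
The contraction factor is then $1-\epsilon(1-c)$.

\emph{Part (a).}
Choose $D$ with $c=\|D\K D^{-1}\|_2<1$, and use the norm $\|DUy\|_2$.
Diagonal matrices commute, so
\begin{align}
 \|DU\,T\Gamma Uy\|_2=\|D\K D^{-1}\,\Gamma\,DUy\|_2\leq c\,\|DUy\|_2\,.
\end{align}

\emph{Part (b).}
The triangle inequality gives $\|WT\Gamma Uy\|_1\leq\sum_e(\beta_e\ell_e^-+\alpha_e\ell_e^+)|y_e|$, which proves the first assertion.
On a tree, $WB^\top L^\dagger v$ is the unique flow with divergence $\Pi v$.
Hence $\ell_e^-=1$.
Each column of $\Pi$ is the divergence of an average of unit flows along paths, so $\ell_e^+\leq2\diam G$.
The second assertion follows from $w_e-\beta_e=\sigma_e$.

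\medskip

Part (c) needs two lemmas.
For small $\epsilon$, contraction only controls $T\Gamma Uy$ as seen by the norming functionals of $y$.
(A \emph{norming functional} of $y\neq0$ is a linear form $\psi$ of norm one with $\psi(y)=\|y\|$.)
The first lemma converts this information into a bound on operator norms.

\begin{lem}\label{lem:halving}
Let $k_1,\dots,k_r$ be vectors of a finite-dimensional real normed space, and let $p_1,\dots,p_r$ be linear forms.
Assume that, for every $y\neq0$ and every norming functional $\psi$ of $y$,
\begin{align}\label{s:hyp}
 \sum_{j=1}^r|p_j(y)|\,|\psi(k_j)|\leq\|y\|\,.
\end{align}
Then $\big\|\sum_j\tau_jp_j(y)k_j\big\|\leq36\log_2^2(2r)\,\|y\|$ for all $y$ and all $\tau\in[-1,1]^r$.
\end{lem}

\begin{proof}
Fix $y_0$ with $\|y_0\|=1$, and put $v_j=\tau_jp_j(y_0)$.
For $\A\subset\{1,\dots,r\}$, let $M(\A)=\|\sum_{j\in\A}v_jk_j\|$.
We claim that every $\A$ has a subset $\A'$ with
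\begin{align}\label{s:step}
 |\A'|\leq|\A|/2\,,\qquad\sqrt{M(\A')}\geq\sqrt{M(\A)}-6\,.
\end{align}
Starting from the full set, at most $\log_2(2r)$ such steps lead to the empty set.
The claim therefore implies the lemma.

Write $M=M(\A)$.
If $M\leq36$, take $\A'=\emptyset$.
Otherwise let $\xi=M^{-1}\sum_{j\in\A}v_jk_j$, which is a unit vector.
For $\lambda>1$, set
\begin{align}
 y_\lambda=y_0+\lambda\xi\,,\qquad\A_\lambda=\big\{j\in\A:\ |p_j(y_\lambda)|<|p_j(y_0)|/3\big\}\,.
\end{align}
Let $\psi$ be a norming functional of $y_\lambda$.
From $\psi(y_\lambda)\geq\lambda-1$ and $\psi(y_0)\leq1$, we get $\psi(\xi)\geq1-2/\lambda$.
For $j\in\A\setminus\A_\lambda$ we have $|v_j|\leq3|p_j(y_\lambda)|$.
Using~\eqref{s:hyp} and $\|y_\lambda\|\leq\lambda+1$, we obtain
\begin{align}\label{s:loss}
 M(\A_\lambda)\geq\sum_{j\in\A_\lambda}v_j\psi(k_j)
 =M\psi(\xi)-\sum_{j\in\A\setminus\A_\lambda}v_j\psi(k_j)
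 \geq M-\frac{2M}\lambda-3(\lambda+1)\,.
\end{align}
Let $\lambda_0=\sqrt{M/3}>1$.
At both $\lambda=\lambda_0$ and $\lambda=2\lambda_0$, the right-hand side of~\eqref{s:loss} equals $M-3\sqrt{3M}-3$.
This is at least $(\sqrt M-6)^2$, because $\sqrt M>6$.
Finally, the identity $y_0=2y_{\lambda_0}-y_{2\lambda_0}$ shows that $\A_{\lambda_0}$ and $\A_{2\lambda_0}$ are disjoint.
The smaller of the two satisfies~\eqref{s:step}.
\end{proof}

The second lemma is a known type of consequence of Grothendieck's inequality.
Compare the change of density theorem of Johnson and Jones~\cite{Joh78}, and see Ref.~\cite{Fri21} for optimization over absolute norms.
A norm $\|\cdot\|_*$ on $\R^r$ is a \emph{lattice norm} if $|v|\leq|v'|$ entrywise implies $\|v\|_*\leq\|v'\|_*$.
We use Krivine's theorem~\cite[Theorem~1.f.14]{Lin79}: if $\K$ has operator norm at most $M$ in a lattice norm, then for every finite family of vectors $v_l$,
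\begin{align}\label{s:krivine}
 \Big\|\Big(\sum_l|\K v_l|^2\Big)^{1/2}\Big\|_*\leq K_GM\,\Big\|\Big(\sum_l|v_l|^2\Big)^{1/2}\Big\|_*\,.
\end{align}
Operations are entrywise, and the real Grothendieck constant satisfies $K_G<2$~\cite{Kri79}.

\begin{lem}\label{lem:scaling}
If $\K$ has operator norm at most $M$ in a lattice norm, then $\inf_D\|D\K D^{-1}\|_2\leq K_GM$.
\end{lem}

\begin{proof}
Let $c>K_GM$.
Consider the compact convex set formed by the diagonals of the matrices $\K\Sigma\K^\top-c^2\Sigma$, where $\Sigma\succeq0$ and $\tr\Sigma=1$.
Writing $\Sigma=\sum_lv_lv_l^\top$, inequality~\eqref{s:krivine} shows that this set does not meet the nonnegative orthant.
By separation, some vector $q\geq0$ has a negative scalar product with all of its points.
By compactness, we may perturb $q$ so that all its entries are positive.
Then $\K^\top\diag(q)\K\prec c^2\diag(q)$, that is, $\|D\K D^{-1}\|_2<c$ for $D=\diag(q)^{1/2}$.
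\end{proof}

\emph{Part (c).}
Suppose that $\Sw$ is contracting in a norm $\|\cdot\|$ on $Y$.
At $x_e=\pm\gamma_e$ and $x_e=0$, the pair $(f_e'-w_e,g_e')$ takes the values $(-\beta_e,\pm\alpha_e)$ and $(\beta_e,0)$.
The convex hull of these three points contains $[-\beta_e/3,\beta_e/3]\times[-\alpha_e/3,\alpha_e/3]$.
The derivative $D\Sw$ is affine in the slopes, the edges vary independently, and the operator norm is convex.
Therefore, on $Y$,
\begin{align}\label{s:box}
 \Big\|(1-\epsilon)I-\frac\epsilon3\,T\Gamma U\Big\|\leq1\qquad\text{for every }\Gamma\,.
\end{align}
Comparing $\Gamma$ with $-\Gamma$ gives $\|T\Gamma U\|\leq3/\epsilon$.

Next, apply a norming functional $\psi$ of $y$ to the image of $y$ under the operator in~\eqref{s:box}.
This gives $-\psi(T\Gamma Uy)\leq3\|y\|$ for every $\Gamma$.
Maximizing over $\Gamma$ yields hypothesis~\eqref{s:hyp}, with $r=2m$, $p_j(y)=(Uy)_j$, and $k_j$ the columns of $T/3$.
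By Lemma~\ref{lem:halving},
\begin{align}
 \max_\Gamma\|T\Gamma U\|\leq M:=3\min\{\epsilon^{-1},\ 36\log_2^2(4m)\}\,.
\end{align}

For $\eta>0$, the formula $\|v\|_*=\max_\Gamma\|T\Gamma v\|+\eta\|v\|_1$ defines a lattice norm on $\R^{2m}$.
Choose $c_0$, independent of $\eta$, such that $\|Uy\|_1\leq c_0\|y\|$ on $Y$.
Since $Tv\in Y$,
\begin{align}
 \|\K v\|_*=\max_\Gamma\|T\Gamma U\,Tv\|+\eta\|UTv\|_1\leq(M+\eta c_0)\|Tv\|\leq(M+\eta c_0)\|v\|_*\,.
\end{align}
Lemma~\ref{lem:scaling} gives $\nu\leq K_G(M+\eta c_0)$.
Letting $\eta\to0$ proves inequality~\eqref{eq:nubound}.
\qed

\subsection*{Section S4. Proof of Theorem~\ref{thm:unstable}}
After rescaling $\epsilon$, we may assume $L=L_a$.
Call $H\in\mathbb Z^n$ a \emph{height function} if $|H_i-H_j|\leq1$ on every edge, and define
\begin{align}
 Z_H(s)=\frac1n\sum_ie^{sH_i}\,,\qquad s\in\mathbb C\,.
\end{align}
The next lemma turns zeros of $Z_H$ into eigenvalues of the iteration.

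\begin{lem}\label{lem:zero}
If a height function $H$ satisfies $Z_H(s)=0$ for some $s$ with $|s|^2<2t\re s$, then the conclusion of Theorem~\ref{thm:unstable} holds.
\end{lem}

\begin{proof}
Put $\theta=-\gamma H$, $\Delta^*=B^\top\theta$, and $\omega=F(\Delta^*)$.
Then $\Delta^*\in R\cap Y$ solves problem~\eqref{eq:dfn} with $u=0$.
The matrix $J=J(\Delta^*)$ acts by
\begin{align}
 (Jz)_i=\sum_ja_{ij}k_{ij}(z_i-z_j)\,,\qquad k_{ij}=\cos(\theta_i-\theta_j-\phi)\,.
\end{align}
Let $c=\cos\phi\cos\gamma$.
If $H_j=H_i+1$, then $k_{ij}=c(1+t)$ and $k_{ji}=c(1-t)$.
If $H_j=H_i$, then $k_{ij}=k_{ji}$.
Since $\re s>0$, we may define
\begin{align}
 \mu=c\,[1-t\coth(s/2)]\,,\qquad q_i=e^{sH_i}\,.
\end{align}
The identity $\coth(s/2)+1=e^s[\coth(s/2)-1]$ gives $q_i(k_{ij}-\mu)=q_j(k_{ji}-\mu)$ on every edge.
So $\diag(q)(J-\mu L)$ is a complex symmetric matrix with zero row sums, and hence $q^\top(J-\mu L)=0$.

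The image of $J-\mu L$ thus lies in the hyperplane $\{v\in\mathbb C^n:q^\top v=0\}$.
This hyperplane contains $\one$, because $Z_H(s)=0$.
Its image under $\Pi$ therefore has dimension $n-2$.
It follows that $\Pi(J-\mu L)z=0$ for some nonzero $z\in\mathbb C^n$ with $\one^\top z=0$.
Equivalently, $L^\dagger Jz=\mu z$.
Then $B^\top z$ is an eigenvector of $D\Sw(\Delta^*)$ in the complexification of $Y$, with eigenvalue $1-\epsilon\mu$.

For $\re\zeta>0$, every term of the expansion
\begin{align}
 \coth\zeta=\frac1\zeta+\sum_{k\geq1}\Big(\frac1{\zeta-{\rm i}k\pi}+\frac1{\zeta+{\rm i}k\pi}\Big)
\end{align}
has positive real part.
Hence $t\re\coth(s/2)\geq2t\re s/|s|^2>1$.
So $\re\mu<0$, and $|1-\epsilon\mu|>1$ for every $\epsilon>0$.
By continuity, the spectral radius also exceeds one at nearby points of the relative interior of $R\cap Y$.
This excludes contraction on $R\cap Y$ in any norm.
\end{proof}

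\emph{Case (c).}
Let $n=4N$.
Along the path, let $H$ be nondecreasing, take each value $0,\dots,N-1$ three times, and take each value $N,\dots,2N-1$ once.
Then
\begin{align}
 nZ_H(s)=(3+e^{sN})\sum_{k=0}^{N-1}e^{sk}\,,
\end{align}
which vanishes at $s=(\ln3+{\rm i}\pi)/N$.
At this point,
\begin{align}
 \frac{|s|^2}{2\re s}=\frac{2(\ln^23+\pi^2)}{n\ln3}<\frac{21}n\leq t\,,
\end{align}
so Lemma~\ref{lem:zero} applies.

\emph{Case (a).}
We construct a height function for which $Z_H$ is close to a sum of two exponentials, and locate a zero with Rouch\'e's theorem.

Let $(A,A')$ attain the maximum in equation~\eqref{eq:Psi}, and let $r=\dist(A,A')$.
Let $P(k)$ be the fraction of nodes at distance at least $k$ from $A$.
For $k\geq1$, we have $P(k)\leq1/3$, and the definition of $\Psi$ gives $P(k)\leq e^{-k/\Psi}$.
Also $P(r)\geq|A'|/n=e^{-r/\Psi}$.
Therefore
\begin{align}
 \tau:=P(r)=e^{-\vartheta}\,,\qquad\vartheta:=r/\Psi\geq\ln3\,.
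\end{align}
As $t<1$, we have $r>\Psi>250$.
The integer $N=\lfloor r/15\rfloor$ then satisfies $r/16\leq N\leq r/15$.
Define the height function
\begin{align}
 H_i=\min\big\{N,\ \max\{0,\ \dist(i,A)-r+N\}\big\}\,,
\end{align}
and let $p_k$ be the fraction of nodes of height $k$.
Then $2/3\leq p_0\leq1$ and $p_N=\tau$.

For every real $v\leq N$, the bound on $P$ gives
\begin{align}
 \sum_{0<k<N,\ k\geq v}p_k\leq\tau\big(e^{(N-v)/\Psi}-1\big)\,.
\end{align}
Let $x=\re s$ and assume $x\Psi>1$.
Writing $e^{xk}=\int_{-\infty}^kxe^{xv}\,dv$, we obtain
\begin{align}\label{s:middle}
 \big|Z_H(s)-p_0-\tau e^{sN}\big|\leq\sum_{0<k<N}p_ke^{xk}
 \leq\tau\int_{-\infty}^Nxe^{xv}\big(e^{(N-v)/\Psi}-1\big)\,dv=\frac{\tau e^{xN}}{x\Psi-1}\,.
\end{align}

Now let $s$ range over the disc
\begin{align}
 sN=\ln(p_0/\tau)+{\rm i}\pi+\zeta\,,\qquad|\zeta|\leq1/4\,.
\end{align}
On this disc, $\vartheta-\ln(3/2)-1/4\leq xN\leq\vartheta+1/4$.
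Since $\vartheta\geq\ln3$, this implies
\begin{align}\label{s:range}
 0.4\,\vartheta\leq xN\leq1.25\,\vartheta\,.
\end{align}
In particular $x\Psi\geq0.4\,r/N\geq6$, so the right-hand side of~\eqref{s:middle} is at most $\tau e^{xN}/5$.

On the other hand, $p_0+\tau e^{sN}=\tau e^{sN}(1-e^{-\zeta})$.
This function vanishes at the center of the disc.
On the boundary, the power series of the exponential gives $|1-e^{-\zeta}|\geq3/2-e^{1/4}>1/5$.
By Rouch\'e's theorem, $Z_H$ has a zero $s$ in the disc.
By~\eqref{s:range} and $(\pi+1/4)^2<12$, this zero satisfies
\begin{align}
 \frac{|s|^2}{\re s}\leq\frac1N\Big(1.25\,\vartheta+\frac{12}{0.4\,\vartheta}\Big)<\frac{27\,\vartheta}N\leq\frac{432}\Psi<2t\,.
\end{align}
Lemma~\ref{lem:zero} applies.

\emph{Case (b).}
The hypothesis implies $\diam G\geq2$.
On a longest geodesic, choose three nodes at mutual distances at least $\lfloor\diam G/2\rfloor$.
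The open balls of radius $(\diam G-1)/4$ around them are disjoint, so one of them has at most $n/3$ nodes.
Let $A$ be its complement and let $A'$ consist of its center.
Then $\Psi\geq(\diam G-1)/(4\ln n)\geq250/t$, and we are in case (a).
\qed

\end{document}
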